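# The transportation problem with perfect conflict graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the one-sided transportation problem with conflicts, every demand node has a conflict graph on the supply nodes, and the suppliers that serve it must form an independent set. Known approximation guarantees for maximizing the total weight rest on an algorithm for finding a heavy independent set of *bounded size*. We ask what can be achieved when only the ordinary maximum weight independent set problem is polynomially solvable, as it is for perfect graphs. The answer is governed by the constant $\rho=1-1/(e-1)\approx0.418$. For every such graph class we give a deterministic $(\rho-\epsilon)$-approximation algorithm, for arbitrary supplies, demands and edge capacities. Existing results give $1-e^{-1/2}-\epsilon\approx0.393$ for perfect graphs and unit supplies. Assuming the Small Set Expansion Hypothesis, a ratio of $\rho+\epsilon$ is NP-hard to achieve, even if all supplies equal 1 and the conflict graphs, which may differ between demand nodes, are comparability graphs. Without any hypothesis, $\rho$ is the exact integrality ratio of the natural linear relaxation.

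**Keywords** Transportation problem · Conflict graph · Perfect graph · Approximation · Small set expansion

## 1 Introduction

Consider a transportation problem in which certain pairs of suppliers may not serve the same location. Two decisions have to be made for each location: which compatible suppliers to admit, and how to divide the demand among them. The first is an independent set problem and the second is a flow problem. Each can be easy while the combination is hard.

Patient assignment gives an example. Vancroonenburg et al. (2014) assign patients to hospital rooms that may not mix men and women. Ficker et al. (2021) add that married couples may share a room, which gives a conflict graph that is bipartite but not complete bipartite. A maximum weight independent set in a bipartite graph is easy to find, but doing so under a bound on its size is NP-hard (Kalra et al. 2017). The approximation results of Ficker et al. take an algorithm for this harder problem as their input.

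This suggests the following question. *How well can the transportation problem with conflicts be approximated if all we know is that the conflicts alone are easy?* For one-sided conflicts we show that every ratio below

$$\rho:=1-\frac1{e-1}=\frac{e-2}{e-1}\approx0.418$$

can be achieved. Under the Small Set Expansion Hypothesis, every larger ratio is NP-hard already for perfect conflict graphs.

The rest of this section defines the problem and discusses earlier work. Section 2 explains where the constant comes from and lists the results. The hardness result is proved in Sect. 3 and the algorithm is given in Sect. 4. Section 5 names the questions that remain.

### 1.1 Problem statement

An instance of the one-sided problem consists of the following.

- **S:** a set of supply nodes, where $i\in S$ has a positive integer supply $s_i$.
- **D:** a set of demand nodes, where $j\in D$ has a positive integer demand $d_j$.
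- **F:** for each $j\in D$, a set $F_j$ of forbidden pairs of supply nodes. The graph $G_j=(S,F_j)$ is the *conflict graph* of $j$.
- **E:** for each pair $(i,j)\in S\times D$, a capacity $u_{i,j}$ and a weight $w_{i,j}$, both nonnegative integers.

A feasible solution is an integral vector $x$ with $0\le x_{i,j}\le u_{i,j}$, $\sum_jx_{i,j}\le s_i$ and $\sum_ix_{i,j}\le d_j$, such that $\{i:x_{i,j}>0\}$ is independent in $G_j$ for every $j$. The goal is to maximize $\sum_{i,j}w_{i,j}x_{i,j}$, and OPT denotes the maximum.

We may assume that $u_{i,j}\le\min\{s_i,d_j\}$. We do not require total supply to equal total demand. Equality can be restored by adding unit supply nodes or one demand node, without conflicts and with zero weights.

### 1.2 Terminology and notation

In the three-field notation of Ficker et al. (2021), this problem is max-TPC$(\emptyset,F_j,u_{i,j})$. The third field is $\infty$ if $u_{i,j}=\min\{s_i,d_j\}$ throughout. The first field is $C_i$ if each supply node has its own forbidden pairs of demand nodes, and $C$ if all supply nodes have the same ones.

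MWIS is the maximum weight independent set problem, and MWIS-$d$ is its variant with an upper bound on the size of the set. A graph class is *tractable* if MWIS is solvable on it in polynomial time. Perfect graphs are tractable (Grötschel et al. 1988). The *comparability graph* of a partial order joins the comparable pairs. It is perfect, and its independent sets are the antichains.

We write $z^+=\max\{z,0\}$, and we identify $\mathbb Z_Q$ with $\{0,\dots,Q-1\}$.

### 1.3 Related literature

#### 1.3.1 Approximation algorithms

**Separable assignment.** With unit supplies, our problem is a separable assignment problem whose single-bin subproblem is MWIS-$d$. Suppose that this subproblem has a $\beta$-approximation algorithm. Using Fleischer et al. (2011), Ficker et al. (2021, Theorem 6) obtain the ratio $\max\{\beta(1-1/e),\ \beta/(\beta+1)-\epsilon\}$. The continuous greedy algorithm of Calinescu et al. (2011), run with the same subroutine, gives $1-e^{-\beta}-\epsilon$.

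**Budgeted independent sets.** Kalra et al. (2017) obtain $\beta=1/2$ for bipartite graphs. Doron-Arad and Shachnai (2023b) extend this to perfect graphs by the Lagrangian method of Kulik et al. (2021), and report a matching lower bound under the Small Set Expansion Hypothesis. For perfect conflict graphs and unit supplies, the two guarantees above thus become $1/3-\epsilon$ and $1-e^{-1/2}-\epsilon$. To our knowledge, the range between $0.393$ and $1/2$ was open. The situation differs when profits equal sizes, since the single-bin problem on perfect graphs then has an approximation scheme (Doron-Arad and Shachnai 2023a).

#### 1.3.2 Other related problems

**Bicliques and layered graphs.** Our reduction needs partial orders with many layers, in which an antichain spread over several layers is hard to detect. For two layers and two colours, the statement we need is essentially the hardness of balanced biclique proved by Manurangsi (2018). Bazzi and Norouzi-Fard (2015) propose a related statement for many layers as a hypothesis, and identify noisy vertices in the layers as the obstacle to proving it.

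We prove the statement that we need directly from the Small Set Expansion Hypothesis. The use of permuted tuples of vertices comes from Raghavendra and Steurer (2010) and Raghavendra et al. (2012). Our analysis uses a coordinate-by-coordinate coupling in the manner of Marton (1986).

## 2 A preview

We begin with an informal explanation of the constant. An MWIS algorithm allows us to optimize over *lotteries*, in which each demand node draws an independent set, and supplies and demands are respected only in expectation.

Turning lotteries into a solution causes two kinds of loss. First, several demand nodes may draw the same supplier. Second, a lottery may contain, with small probability, a set that is far larger than the demand. Treating MWIS-$d$ as a black box compounds these two losses. However, a demand node that uses an oversized set takes only a little from each member, so oversized sets rarely collide.

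Suppose that each demand node uses a very small set with probability $p$ and a very large set otherwise. Consider a supplier that the lotteries cover to an extent $a$ by small sets and to an extent $1-a$ by large ones. The small sets miss it with probability about $e^{-pa}$, and the large sets take a fraction $(1-p)(1-a)$ of its supply. The unused fraction is then $e^{-pa}\bigl(1-(1-p)(1-a)\bigr)$. Differentiating $(p-1)e^{p(1-a)}$ with respect to $p$ shows that

$$\int_0^1e^{p}\cdot e^{-pa}\bigl(1-(1-p)(1-a)\bigr)\,dp=1\qquad\text{for every }a.\tag{1}$$

So if $p$ is drawn with density $e^p/(e-1)$, the expected unused fraction is $1/(e-1)$, whatever $a$ is.

Our results show that this picture describes the worst case.

1. Under the Small Set Expansion Hypothesis, the ratio $\rho+\epsilon$ is NP-hard for max-TPC$(\emptyset,F_j,\infty)$ with unit supplies and comparability conflict graphs (Theorem 1).
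2. For conflict graphs from any tractable class, max-TPC$(\emptyset,F_j,u_{i,j})$ has a deterministic $(\rho-\epsilon)$-approximation algorithm (Theorem 2).
3. The infimum of the ratio between OPT and the value of the best lotteries is exactly $\rho$, also for comparability conflict graphs (Corollary 1).

Corollary 2 records the consequences for two-sided conflicts.

## 3 Proof of the hardness result

For a regular graph $H$ with vertex set $V$, the *expansion* of a set $T\subseteq V$ is the probability that a random neighbour of a random vertex of $T$ lies outside $T$. The problem SSE$(\eta,\delta)$ is as follows.

**Given:** A regular graph $H$ for which $\delta|V|$ is an integer, which we may assume to be at least 2.

**Question:** Does some set of size $\delta|V|$ have expansion at most $\eta$ (YES), or does every set of that size have expansion at least $1-\eta$ (NO)?

The Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010) asserts that for every $\eta>0$ there is a $\delta\in(0,1)$ for which it is NP-hard to distinguish these two cases.

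### 3.1 When the conflict graphs are comparability graphs

All conflict graphs in the reduction are built from a single partial order.

**Definition 1** A *layered order* with parameters $(Q,r)$ consists of a finite nonempty set $X$, an action $x\mapsto x+c$ of $\mathbb Z_Q$ on $X$, and a strict partial order $\prec$ on $X\times\{0,\dots,r\}$ in which every *layer* $X\times\{t\}$ is an antichain.

- It is *$\alpha$-colourable* if there are a set $X'\subseteq X$, closed under the action and of size at least $(1-\alpha)|X|$, and a colouring $\kappa:X'\to\mathbb Z_Q$ with two properties. First, $\kappa(x+c)=\kappa(x)+c$. Second, $\kappa(x)=\kappa(x')$ whenever $x,x'\in X'$ and $(x,t)\prec(x',t')$.
- It is *$\alpha$-rigid* if, for every antichain, at most one layer contains $\alpha|X|$ or more of its elements.

By the first property of $\kappa$, all colour classes have the same size, which is at most $|X|/Q$.

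**Lemma 1** *Let $Q\ge2$, $r\ge1$ and $0<\alpha\le1/2$. There is an $\eta>0$ such that, for every fixed $\delta\in(0,1)$, an instance of SSE$(\eta,\delta)$ can be transformed in polynomial time into a layered order with parameters $(Q,r)$. This order is $\alpha$-colourable for a YES-instance and $\alpha$-rigid for a NO-instance.*

The lemma is proved in Sect. 3.2.

**Theorem 1** *Assume SSEH, and let $\epsilon>0$. It is NP-hard to approximate max-TPC$(\emptyset,F_j,\infty)$ within a factor $\rho+\epsilon$, even if $s_i=1$ for all $i\in S$, every $G_j$ is a comparability graph, and $|D|$ is bounded by a function of $\epsilon$.*

*Proof* Fix an integer $h\ge2$ and put $Q=h^2$, $r=h^2-h$ and $\alpha=h^{-3}$. Take a complete $r$-ary tree whose vertices have depths $0,\dots,h$. Given a layered order with parameters $(Q,r)$, we build the following instance.

- **S:** Each tree vertex $v$ of depth $\ell$ has a *block* $Z_v$ of unit supply nodes, consisting of $(2Qr)^{h-\ell}$ copies of every $x\in X$.
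- **D:** Each tree vertex $v$ of depth $\ell<h$ has $h$ demand nodes $(v,n)$, for $n=0,\dots,h-1$, each with demand $(h-\ell+1)|Z_v|/Q$. The *scope* of $(v,n)$ has $r+1$ parts. Part 0 is $Z_v$. For $t=1,\dots,r$, part $t$ is the union of the blocks in the subtree of the $t$-th child of $v$.
- **F:** For $j=(v,n)$ with $v$ of depth $\ell$, define shifts in $\mathbb Z_Q$ by
$$c_{j,0}=-\ell h-n(h-\ell),\qquad c_{j,t}=(h-1+t)-(\ell h+n)\quad(1\le t\le r).$$
A copy of $x$ in part $t$ has the *image* $(x+c_{j,t},t)$. Two supply nodes form a pair of $F_j$ if both lie in the scope of $j$ and the image of one precedes the image of the other in $\prec$.
- **E:** A supply node $i$ in a block of depth $\ell$ has *worth* $(2h(h+1))^\ell$. The weight $w_{i,j}$ equals this worth if $i$ is in the scope of $j$, and is 0 otherwise.

The construction takes polynomial time. Pulling back $\prec$ along the image map gives a strict partial order on $S$, so each $G_j$ is a comparability graph. The blocks of the proper descendants of $v$ together contain at most

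$$|Z_v|\sum_{k\ge1}(2Q)^{-k}\le|Z_v|/Q\tag{2}$$

supply nodes. The total worth at depth $\ell$ is proportional to $g^\ell$, where $g=1+1/h$. Let $W$ be the total worth of all supply nodes.

**First, suppose that the order is $\alpha$-colourable.** Give each copy of $x\in X'$ the colour $\kappa(x)$. A demand node $j=(v,n)$ of depth $\ell$ receives

- from parts $1,\dots,r$, all supply nodes of colour $\ell h+n$;
- from part 0, all supply nodes of colours $\ell h+n(h-\ell)+k$ with $0\le k<h-\ell$.

The images of these nodes have colour $h-1+t$ in layer $t\ge1$, and colours below $h$ in layer 0. Distinct layers thus use distinct colours, so no conflict occurs. The demand is respected, because part 0 contributes at most $(h-\ell)|Z_v|/Q$ nodes and (2) bounds the rest.

In a block $Z_v$ of depth $\ell$, the colours below $\ell h$ go to demand nodes of the proper ancestors of $v$, and the other colours go to demand nodes of $v$. Each colour is used exactly once. Hence $\mathrm{OPT}\ge(1-\alpha)W$.

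**Second, suppose that the order is $\alpha$-rigid.** Consider any feasible solution. The images of the nodes that $j$ receives from its scope form an antichain. Call part $t$ *heavy* for $j$ if this antichain has at least $\alpha|X|$ elements in layer $t$. At most one part is heavy for $j$, and $j$ receives at most a fraction $\alpha$ of each block in any other part.

If a part $t\ge1$ is heavy for $(v,n)$, we say that $(v,n)$ *marks* the $t$-th child of $v$. Let $n_v$ be the number of demand nodes of $v$ that mark a child, and let $f_v$ be the fraction of the children of $v$ that are marked. Both are 0 for a leaf. Then

$$n_v\ge h(h-1)f_v\qquad\text{and}\qquad f_v\le h/r\le2/h.\tag{3}$$

Call $v$ *alive* if neither $v$ nor any of its ancestors is marked.

Let $v$ be alive and of depth $\ell$. At most $Q$ demand nodes have $Z_v$ in their scope. Those at proper ancestors of $v$, together with those at $v$ that mark a child, receive at most a fraction $Q\alpha=1/h$ of $Z_v$. Each of the at most $h-n_v$ remaining ones receives at most a fraction $(h-\ell+1)/h^2$, by its demand. So the fraction of $Z_v$ that earns nothing is at least

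$$1-\frac1h-\frac{(h-n_v)(h-\ell+1)}{h^2}\ \ge\ \frac\ell h+\frac{n_v(h-\ell)}{h^2}-\frac2h\ \ge\ \frac\ell h+(h-\ell)f_v-\frac4h,$$

where the last step uses (3).

Let $z_\ell$ be the fraction of the vertices of depth $\ell$ that are alive. Then $z_0=1$, and we put $z_{h+1}=z_h$. Averaging over depth $\ell$ shows that the fraction of worth lost at that depth is at least

$$\frac\ell hz_\ell+(h-\ell)(z_\ell-z_{\ell+1})-\frac4h.$$

Since $g\,(\ell/h+h-\ell)=h-\ell+1+\ell/h^2$, we have

$$\sum_{\ell=0}^hg^\ell\Bigl(\frac\ell hz_\ell+(h-\ell)(z_\ell-z_{\ell+1})\Bigr)=hz_0+\sum_{\ell=1}^hg^{\ell-1}\frac{\ell}{h^2}z_\ell\ \ge\ h.$$

Dividing by $\sum_{\ell=0}^hg^\ell=h(g^{h+1}-1)$ gives

$$\mathrm{OPT}\le\rho_hW,\qquad\text{where }\rho_h=1-\frac1{(1+1/h)^{h+1}-1}+\frac4h.\tag{4}$$

As $h$ grows, $\rho_h/(1-\alpha)$ tends to $\rho$. Choose $h$ such that this quotient is below $\rho+\epsilon$. Take $\eta$ from Lemma 1, and then $\delta$ from SSEH. A $(\rho+\epsilon)$-approximation algorithm would distinguish the two cases of SSE$(\eta,\delta)$. □

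### 3.2 Constructing the layered order

We now prove Lemma 1. Choose the following constants, in this order:

- $\Lambda=\ln(1/\alpha)$ and $\Gamma=\lceil Q^5/\alpha^2\rceil$;
- an integer $K\ge3$ with $\Lambda/\ln K\le\alpha/8$ and $(1-\alpha^2/8)^K\le\alpha/8$;
- $\zeta=1/\lceil16\,\Gamma K^{r+1}/\alpha\rceil$;
- $B=32\Lambda/(\zeta\alpha)$ and $M=\lceil32B/\zeta^2\rceil$;
- $\eta=\min\{\alpha\zeta/128,\ \alpha/(128\,\Gamma K^2Q^2M^2)\}$.

None of them depends on $\delta$. Given $\delta$, put $R=\lceil\Gamma/\delta\rceil$ and $\psi=8Q^2M^2\eta\delta$. Then $\Gamma\le R\delta\le2\Gamma$, and therefore $RK^2\psi\le\alpha/8$.

**Random trees.** A *label* is a pair $(v,c)\in V\times\mathbb Z_Q$, and $c$ is its *tag*. We label the complete $K$-ary tree of height $t$ at random, from the top down. The root gets a uniform label. Each internal node is independently *free* with probability $\zeta$, and *ordinary* otherwise.

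- The children of a free node get independent uniform labels.
- The children of an ordinary node labelled $(v,c)$ get labels $(v_1,c),\dots,(v_K,c)$, where the $v_k$ are independent random neighbours of $v$.

Let $\mu_t$ be the distribution of the labelled tree, and let $\Omega_t$ be its support. A *subtree* consists of a node and all its descendants. The *branches* of a tree are the $K$ subtrees at the children of the root. Since $H$ is regular, each branch has distribution $\mu_{t-1}$, whether the root is free or ordinary. If the root is free, the branches are independent.

**The order.** Let $X$ be the set of outcomes of the random choices that generate $R$ independent trees of height $r$. Explicitly, an outcome specifies for every node a fresh label, the index of a neighbour, and a number in $\{1,\dots,1/\zeta\}$ that decides whether the node is free. All outcomes are equally likely, and their number is polynomial in the size of $H$. We obtain $x+c$ from $x$ by adding $c$ to all tags.

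For $x\in X$, let $x^{(t)}\in\Omega_t^R$ consist of the leftmost subtrees of height $t$ of the $R$ trees. For uniform $x$, it has distribution $\mu_t^R$. We put $(x,t)\prec(x',t')$ if $t<t'$ and, after some permutation of its coordinates, each tree of $x^{(t)}$ is a subtree of the corresponding tree of $x'^{(t')}$. This relation is transitive and can be computed in polynomial time.

**Lemma 2** *For a YES-instance, the layered order is $\alpha$-colourable.*

*Proof* Let $T$ have size $\delta|V|$ and expansion at most $\eta$. Call a tree node *inside* if the vertex in its label belongs to $T$. A tree edge is *good* if neither end is inside, or if both ends are inside and have the same tag. A given edge fails to be good with probability at most $2\delta\eta+2\delta\zeta\le4\delta\zeta$. There are fewer than $RK^{r+1}$ edges, so all are good except with probability $8\Gamma K^{r+1}\zeta\le\alpha/2$.

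Let $n_c$ be the number of roots that are inside and have tag $c$. For $c\ne c'$, the sum $n=n_c+n_{c'}$ is binomial with parameters $R$ and $2\delta/Q$. Given $n$, the probability that $n_c=n_{c'}$ is at most $(n+1)^{-1/2}$. By Jensen's inequality,

$$\Pr[n_c=n_{c'}]\le\Bigl(\mathbb E\frac1{n+1}\Bigr)^{1/2}\le\Bigl(\frac{Q}{2\delta(R+1)}\Bigr)^{1/2}\le\frac\alpha{Q^2}.$$

So the numbers $n_c$ are pairwise distinct except with probability $\alpha/2$.

Let $X'$ consist of the outcomes in which all edges are good and the $n_c$ are distinct. Let $\kappa(x)$ be the tag with the largest $n_c$. Then $|X'|\ge(1-\alpha)|X|$, the set $X'$ is closed under the action, and $\kappa(x+c)=\kappa(x)+c$. When all edges are good, the numbers $n_c$ do not change if we permute the trees or replace them by subtrees. Hence $\kappa(x)=\kappa(x')$ whenever $x,x'\in X'$ and $(x,t)\prec(x',t')$. □

For NO-instances, we first show that two branches rarely fall into the same small set.

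**Lemma 3** *For a NO-instance, $\delta\le2\eta$. Moreover, let $1\le t\le r$ and let $U\subseteq\Omega_{t-1}$ satisfy $\mu_{t-1}(U)\le M\delta$. Then two specified branches of a random tree of height $t$ both lie in $U$ with probability at most $\psi$, whether the root is free or ordinary.*

*Proof* Let $k=\delta|V|$. Let $P$ be the random walk matrix of $H$, and let $\langle\cdot,\cdot\rangle$ be the inner product for the uniform distribution on $V$. Put $\iota(V')=\langle1_{V'},P1_{V'}\rangle$ for $V'\subseteq V$. This function is monotone, and it is at most $\eta\delta$ on sets of size $k$.

If $|V'|\ge k$, a random $k$-subset of $V'$ contains two given vertices of $V'$ with probability at least $k^2/(2|V'|^2)$. Therefore $\iota(V')\le2\eta\delta(|V'|/k)^2$. Taking $V'=V$ gives $\delta\le2\eta$. It also follows that $\iota(V')\le\psi$ whenever $|V'|\le2QMk$.

For a free root, the probability in question is at most $M^2\delta^2\le\psi$. For an ordinary root, let $f(v)$ be the maximum over $c$ of the probability that a tree of height $t-1$ with root label $(v,c)$ lies in $U$. The probability in question is at most $\langle Pf,Pf\rangle=\langle f,P(Pf)\rangle$.

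Both $f$ and $Pf$ lie in the polytope of functions $V\to[0,1]$ with sum at most $QMk$. The vertices of this polytope are indicator functions. By bilinearity, $\langle f,P(Pf)\rangle\le\langle1_{V_1},P1_{V_2}\rangle$ for some sets $V_1,V_2$ of size at most $QMk$. The last quantity is at most $\iota(V_1\cup V_2)\le\psi$. □

Write $\mathrm{KL}(\nu\|\mu)=\sum_\omega\nu(\omega)\ln(\nu(\omega)/\mu(\omega))$ for relative entropy. We use its convexity, its chain rule, and the standard inequality

$$\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^f.\tag{5}$$

The next lemma says that any distribution close to $\mu_{t-1}$ can be imitated by selecting one branch of a random tree.

**Lemma 4** *Consider a NO-instance and $1\le t\le r$. Let $y$ be a random tree of height $t$, generated as above, except that its root is free with some probability $\zeta'\ge\zeta/2$. Let $\nu$ be a distribution on $\Omega_{t-1}$ with $\Delta:=\mathrm{KL}(\nu\|\mu_{t-1})\le B\delta$. Then $y$ can be coupled with a sample $\xi$ from $\nu$ such that*

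$$\Pr[\xi\text{ is not a branch of }y]\le\Delta/\ln K+K^2\psi.$$

*Proof* For $U\subseteq\Omega_{t-1}$, let $b(U)$ be the probability that some branch of $y$ lies in $U$. By the max-flow min-cut theorem, it suffices to show that

$$\nu(U)\le b(U)+\Delta/\ln K+K^2\psi\qquad\text{for all }U.$$

Put $a=\mu_{t-1}(U)$. There are three cases.

*Case 1: $a\le M\delta$.* Lemma 3 and inclusion–exclusion give $b(U)\ge Ka-K^2\psi$. Inequality (5) with $f=(\ln K)1_U$ gives $\nu(U)\le(\Delta+Ka)/\ln K\le\Delta/\ln K+Ka$.

*Case 2: $1-a\le M\delta$.* Lemma 3, applied to the complement of $U$, gives $b(U)\ge1-\psi$.

*Case 3: $M\delta<a<1-M\delta$.* Some branch lies in $U$ with probability at least $a$ if the root is ordinary, and at least $1-(1-a)^2$ if it is free. So $b(U)\ge a+\frac\zeta2a(1-a)$. Apply (5) with $f=\frac\zeta4(1_U-a)$, and use $e^z\le1+z+z^2$ for $|z|\le1$. This gives

$$\nu(U)\le a+\frac{4B\delta}\zeta+\frac\zeta4a(1-a).$$

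Since $a(1-a)\ge M\delta/2\ge16B\delta/\zeta^2$, the right-hand side is at most $b(U)$. □

Call a set of $R$-tuples *symmetric* if it is closed under permuting coordinates. For $A\subseteq\Omega_{t-1}^R$, let $A^\uparrow\subseteq\Omega_t^R$ consist of the tuples from which a member of $A$ can be obtained by selecting one branch in each coordinate. If $A$ is symmetric, then so is $A^\uparrow$.

**Lemma 5** *Consider a NO-instance and $1\le t\le r$. If $A\subseteq\Omega_{t-1}^R$ is symmetric and $\mu_{t-1}^R(A)\ge\alpha$, then $\mu_t^R(A^\uparrow)>1-\alpha$.*

*Proof* Write $\mu=\mu_{t-1}$. We generate a sample $(y_1,\dots,y_R)$ from $\mu_t^R$ in two stages. First, each coordinate is independently *reserved* with probability $\zeta/2$. Then a reserved coordinate gets a free root, and any other coordinate gets a free root with probability $\zeta'=(\zeta/2)/(1-\zeta/2)$.

Let $m$ be the number of reserved coordinates. By Chebyshev's inequality and Lemma 3,

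$$\Pr[m<\zeta R/4]\le8/(\zeta R)\le16\eta/\zeta\le\alpha/8.$$

Condition on a reserved set of size $m\ge\zeta R/4$. By symmetry we may assume that it consists of the last $m$ coordinates. Put $n=R-m$.

*The first $n$ coordinates.* Let $(\xi_1,\dots,\xi_R)$ have the distribution $\mu^R$ conditioned on $A$. For $0\le k<R$, let $\nu_k$ be the conditional distribution of $\xi_{k+1}$ given $\xi_1,\dots,\xi_k$, and put $\Delta_k=\mathrm{KL}(\nu_k\|\mu)$. By the chain rule,

$$\sum_{k=0}^{R-1}\mathbb E\Delta_k=\ln\frac1{\mu^R(A)}\le\Lambda.\tag{6}$$

As $A$ is symmetric, $\nu_k$ is also the conditional distribution of $\xi_R$ given $\xi_1,\dots,\xi_k$. Hence $(\nu_k)$ is a martingale, and by convexity $(\Delta_k)$ is a nonnegative submartingale. In particular, each of the last $m$ terms in (6) is at least $\mathbb E\Delta_n$, so $\mathbb E\Delta_n\le\Lambda/m\le4\Lambda\delta/\zeta$. Doob's maximal inequality yields

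$$\Pr\bigl[\max_{k\le n}\Delta_k>B\delta\bigr]\le4\Lambda/(\zeta B)=\alpha/8.$$

Now generate the pairs $(\xi_{k+1},y_{k+1})$ successively for $k=0,\dots,n-1$. Given the past, use the coupling of Lemma 4 for $\nu_k$ if $\Delta_k\le B\delta$, and an independent coupling otherwise. The conditional distribution of $y_{k+1}$ never depends on the past, and that of $\xi_{k+1}$ is $\nu_k$. So both sequences have the required distributions. The probability that some $\xi_k$ with $k\le n$ is not a branch of $y_k$ is at most

$$\alpha/8+\Lambda/\ln K+RK^2\psi\le3\alpha/8.$$

*The last $m$ coordinates.* Let $\gamma$ be the $\mu^m$-measure of the set of tuples that complete $(\xi_1,\dots,\xi_n)$ to a member of $A$. The distribution of this prefix has density $\gamma/\mu^R(A)$ with respect to $\mu^n$. Hence $\Pr[\gamma<\alpha^2/8]\le\alpha/8$.

The reserved trees have free roots. Taking their first branches, their second branches, and so on, gives $K$ independent samples from $\mu^m$, independent of the prefix. If $\gamma\ge\alpha^2/8$, the probability that none of them completes the prefix is at most $(1-\alpha^2/8)^K\le\alpha/8$.

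Altogether, $(y_1,\dots,y_R)\notin A^\uparrow$ with probability at most $6\alpha/8<\alpha$. □

*Proof of Lemma 1* Lemma 2 deals with YES-instances. For a NO-instance, let $t<t'$, and let $X_1,X_2\subseteq X$ have size at least $\alpha|X|$. Let $A$ be the closure of $\{x^{(t)}:x\in X_1\}$ under permutations. It has measure at least $\alpha$.

Since $1-\alpha\ge\alpha$, we can apply Lemma 5 a total of $t'-t$ times. The resulting subset of $\Omega_{t'}^R$ has measure greater than $1-\alpha$, so it contains $x'^{(t')}$ for some $x'\in X_2$. This means that $(x,t)\prec(x',t')$ for some $x\in X_1$. Hence the order is $\alpha$-rigid. □

## 4 Approximation for tractable conflict graphs

### 4.1 The lottery relaxation

For an independent set $I$ of $G_j$, define its *relative size* $\sigma_{j,I}=\sum_{i\in I}u_{i,j}/d_j$. The following linear program has a variable $\lambda_{j,I}\ge0$ for every such pair, including those with $\sigma_{j,I}>1$.

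$$\begin{aligned}\text{maximize}\quad&\sum_{j,I}\lambda_{j,I}\sum_{i\in I}w_{i,j}u_{i,j}\\ \text{subject to}\quad&\sum_I\lambda_{j,I}\le1,\qquad\sum_I\lambda_{j,I}\,\sigma_{j,I}\le1&&(j\in D),\\ &\sum_j\sum_{I\ni i}\lambda_{j,I}\,u_{i,j}\le s_i&&(i\in S).\end{aligned}$$

Its optimal value LP is at least OPT. Indeed, given a feasible solution $x$, draw $\theta$ uniformly from $(0,1)$ and let $\lambda_{j,I}$ be the probability that $\{i:x_{i,j}>\theta u_{i,j}\}=I$. Then $\sum_{I\ni i}\lambda_{j,I}u_{i,j}=x_{i,j}$, so $\lambda$ is feasible and has the same value as $x$.

The dual has variables $a_j,b_j,c_i$ for the three families of constraints. Separating over the dual amounts to solving MWIS in each $G_j$ with weights $u_{i,j}(w_{i,j}-b_j/d_j-c_i)^+$. For a tractable class, the ellipsoid method therefore finds an optimal $\lambda$ with polynomial support in polynomial time (Grötschel et al. 1988).

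### 4.2 Rounding the relaxation

We round an optimal $\lambda$ in three steps.

1. Draw a single number $p\in[0,1]$ with density $e^p/(e-1)$.
2. Independently for each $j\in D$, choose $I_j=I$ with probability $\lambda_{j,I}\bigl(p+(1-p)\sigma_{j,I}\bigr)$. With the remaining probability, choose $I_j=\emptyset$.
3. Solve the transportation problem without conflicts on the edges $(i,j)$ with $i\in I_j$.

The probabilities in step 2 sum to at most 1 by the two constraints on $j$. The output is free of conflicts because each $I_j$ is independent. The density in step 1 is familiar from online algorithms (Karlin et al. 1994).

For the analysis, let $j$ make the *offer* $Y_{i,j}=u_{i,j}/\max\{1,\sigma_{j,I_j}\}$ to each $i\in I_j$, and the offer 0 to all other supply nodes. The offers of $j$ sum to at most $d_j$. As is common for coverage problems (see Barman et al. 2022), we compare the offers to a supply node with a Poisson sum. The following estimate handles the sets of intermediate size, which were ignored in Sect. 2.

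**Lemma 6** *Let $L_t$ be a finite nonnegative linear combination of independent Poisson processes, with $\mathbb EL_t=bt$ and $\operatorname{Var}L_t=vt$, where $b\le1$. Then for every nonnegative nonincreasing function $g$ on $[0,1]$,*

$$\int_0^1g(t)\,\mathbb E(1-L_t)^+\,dt\le\int_0^1g(t)\bigl(1-(b-v)t\bigr)\,dt.$$

*Proof* Put $\varphi(t)=\mathbb E(L_t-1)^+$, so that $\mathbb E(1-L_t)^+=1-bt+\varphi(t)$. Up to a null set, $g$ is a nonnegative mixture of indicator functions of intervals $[0,\tau]$. It therefore suffices to prove that $\int_0^\tau\varphi(t)\,dt\le v\tau^2/2$ for all $\tau\in[0,1]$.

The process $M_t=L_t-bt$ is a martingale, and $L_t-1\le M_t-1+t$. By Jensen's inequality, $\varphi(t)\le\mathbb E(M_\tau-1+t)^+$ for $t\le\tau$. For every real $z$, the function $t\mapsto(z-1+t)^+$ is nondecreasing, so

$$\int_0^\tau(z-1+t)^+dt\le\tau\int_0^1(z-1+t)^+dt\le\tau z^2/2.$$

Substituting $z=M_\tau$ and using $\mathbb EM_\tau^2=v\tau$ completes the proof. □

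**Lemma 7** *For every $i\in S$ and every $J\subseteq D$,*

$$\mathbb E\min\Bigl\{s_i,\sum_{j\in J}Y_{i,j}\Bigr\}\ \ge\ \rho\sum_{j\in J}\sum_{I\ni i}\lambda_{j,I}\,u_{i,j}.$$

*Proof* Let $k$ range over the pairs $(j,I)$ with $j\in J$ and $i\in I$. Put $y_k=u_{i,j}/(s_i\max\{1,\sigma_k\})$, which lies in $[0,1]$, and define

$$m=\sum_k\lambda_ky_k\max\{1,\sigma_k\},\quad a=\sum_k\lambda_ky_k,\quad b=\sum_k\lambda_k\sigma_ky_k,\quad v=\sum_k\lambda_k\sigma_ky_k^2.$$

With $Y=\sum_{j\in J}Y_{i,j}/s_i$, the claim reads $\mathbb E(1-Y)^+\le1-\rho m$. We have $a,b\le m$, and $m\le1$ by the supply constraint. Since $\sigma_ky_k\le\min\{1,\sigma_k\}$, we also have

$$v\le\sum_k\lambda_ky_k\min\{1,\sigma_k\}=a+b-m.\tag{7}$$

Fix $p$, so that the offers of different demand nodes are independent. For a convex function $f$ and nonnegative numbers $z_1,\dots,z_n$ we have $f(\sum_lz_l)-f(0)\ge\sum_l(f(z_l)-f(0))$. Consequently, $\mathbb E(1-Y)^+$ does not decrease if an offer $Y_{i,j}$ is replaced by the sum of $N$ independent copies of it, where $N$ is Poisson with mean 1. Doing this for all $j\in J$ turns $Y$ into a variable distributed as

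$$L_{1-p}+\sum_ky_kN_k.$$

Here $L_t=\sum_ky_kN'_k(t)$, each $N'_k$ is a Poisson process of rate $\lambda_k\sigma_k$, each $N_k$ is Poisson with mean $p\lambda_k$, and all of these are independent. Note that $L_t$ has mean $bt$ and variance $vt$.

For $z\ge0$ and $0\le y\le1$ we have $(1-z-y)^+\le(1-z)^+(1-y)$. Applying this repeatedly gives

$$\mathbb E\bigl[(1-Y)^+\mid p\bigr]\le\mathbb E(1-L_{1-p})^+\prod_k\mathbb E(1-y_k)^{N_k}=e^{-pa}\,\mathbb E(1-L_{1-p})^+.$$

Now integrate over $p$. We use Lemma 6 with $t=1-p$ and $g(t)=e^{(1-t)(1-a)}$, then (7), and then (1):

$$\begin{aligned}(e-1)\,\mathbb E(1-Y)^+&\le\int_0^1e^{p(1-a)}\bigl(1-(b-v)(1-p)\bigr)\,dp\\&\le\int_0^1e^{p(1-a)}\bigl(1-(m-a)(1-p)\bigr)\,dp\\&=1+(1-m)\int_0^1e^{p(1-a)}(1-p)\,dp\\&\le1+(1-m)(e-2).\end{aligned}$$

Dividing by $e-1$ gives $1-\rho m$. □

**Theorem 2** *Every instance of max-TPC$(\emptyset,F_j,u_{i,j})$ satisfies $\mathrm{OPT}\ge\rho\cdot\mathrm{LP}$. If the conflict graphs belong to a fixed tractable class, then for every $\epsilon>0$ a feasible solution of value at least $(\rho-\epsilon)\mathrm{LP}$ can be found deterministically, in time polynomial in the input size and $1/\epsilon$.*

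*Proof* Let each supply node accept its offers in order of nonincreasing weight until its supply runs out, accepting the last offer in part if necessary. This gives a fractional solution of the problem in step 3. Call its value $\Phi$. By the integrality of network flows, step 3 returns a solution of value at least $\Phi$. In particular, $0\le\Phi\le\mathrm{OPT}$.

Fix $i$, order the demand nodes so that $w_{i,j_1}\ge\dots\ge w_{i,j_{|D|}}$, and put $w_{i,j_{|D|+1}}=0$. The contribution of $i$ to $\Phi$ is

$$\sum_{k=1}^{|D|}(w_{i,j_k}-w_{i,j_{k+1}})\min\Bigl\{s_i,\sum_{l\le k}Y_{i,j_l}\Bigr\}.\tag{8}$$

By Lemma 7, its expectation is at least $\rho\sum_j\sum_{I\ni i}\lambda_{j,I}w_{i,j}u_{i,j}$. Summing over $i$ gives $\mathbb E\Phi\ge\rho\cdot\mathrm{LP}$, which proves the first statement.

It remains to remove the randomness. The distribution of $I_j$ is a mixture of two fixed distributions, with coefficients $p$ and $1-p$. Hence $\mathbb E[\Phi\mid p]$ is Lipschitz in $p$ with constant $|D|\cdot\mathrm{OPT}$. A grid in $[0,1]$ with spacing at most $\epsilon/(2|D|)$ thus contains a point $p$ with $\mathbb E[\Phi\mid p]\ge(\rho-\epsilon/2)\mathrm{LP}$. For every grid point we fix the sets $I_j$ one at a time by the method of conditional expectations, and we return the best solution found.

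It suffices to evaluate each conditional expectation with error at most $\epsilon\,\mathrm{OPT}/(4|D|)$, since the $|D|$ decisions then lose at most $\epsilon\,\mathrm{OPT}/2$ in total. Consider the $k$-th term of (8), and let $u^*=\max_{l\le k}u_{i,j_l}$. The term vanishes if $u^*=0$. Otherwise, round the offers in it down to multiples of $\gamma u^*$, where $\gamma=\epsilon/(4|S||D|^3)$. Their sum now takes at most $|D|/\gamma+1$ values, so its distribution can be computed by dynamic programming.

Saturating a single edge is feasible, and hence $w_{i,j_k}u^*\le\mathrm{OPT}$. The rounding therefore changes the term by at most $|D|\gamma\,\mathrm{OPT}$. There are $|S||D|$ terms, which gives the required accuracy. □

**Corollary 1** *The infimum of $\mathrm{OPT}/\mathrm{LP}$ over all instances with $\mathrm{LP}>0$ equals $\rho$. The same holds for instances with unit supplies and comparability conflict graphs.*

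*Proof* Theorem 2 gives the lower bound. For the upper bound, use the construction of Theorem 1 with $|X|=1$ and with $\prec$ a total order. This layered order is $\alpha$-rigid, so $\mathrm{OPT}\le\rho_hW$ by (4).

Each part of a scope is an independent set. For a demand node of depth $\ell$, put $\lambda=(h-\ell)/Q$ on part 0 and $\lambda=1/Q$ on each of the other $r$ parts. These values sum to at most 1, and the constraint on relative sizes holds by (2). A supply node of depth $\ell$ is covered to the extent $\ell h/Q+h(h-\ell)/Q=1$. Hence $\mathrm{LP}\ge W$, and the claim follows because $\rho_h\to\rho$. □

### 4.3 Two-sided conflicts

The colouring argument of Ficker et al. (2021, Sect. 4.1.2) combines with Theorem 2, and it then needs no restriction on supplies or capacities.

**Corollary 2** *Let $\epsilon>0$, and let the graphs $G_j$ belong to a fixed tractable class.*

1. *Max-TPC$(C_i,F_j,u_{i,j})$ with unit supplies has a $(\rho-\epsilon)$-approximation algorithm.*
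2. *Max-TPC$(C,F_j,u_{i,j})$ has a $(\rho-\epsilon)/q$-approximation algorithm if a proper $q$-colouring of the conflict graph of $C$ is given.*

*Proof* A node with supply 1 serves at most one demand node, so its conflict set is irrelevant. This proves the first statement. For the second, apply Theorem 2 to each colour class of demand nodes and keep the best solution. No pair of $C$ lies within a class, and some class carries at least a fraction $1/q$ of the optimal value. □

## 5 Conclusion

We have determined how much an algorithm for MWIS is worth in the one-sided transportation problem with conflicts. It yields every ratio below $1-1/(e-1)$, for arbitrary supplies and capacities. Under SSEH, and unless P = NP, no larger ratio is possible for perfect conflict graphs.

Particular classes can behave better. For bipartite conflict graphs, letting each demand node keep a random side of its bipartition preserves half of the optimum in expectation. Accordingly, the number of layers in our hard instances grows as $\epsilon$ decreases.

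Two questions remain. The first is whether Theorem 1 holds without SSEH, which enters only through Lemma 1. The second concerns identical conflict sets. Our reduction gives different conflict graphs to different demand nodes, and we do not know whether a ratio above $\rho$ is possible when all demand nodes share one perfect conflict graph.
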